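\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rl}{\mathcal{E}_{\mathrm{list}}}
\newcommand{\Rm}{\mathcal{E}_{\mathrm{entry}}}

\title{\bf The Exact Price of Speedup:\\ Sublinear Inference for Subgraph Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a subgraph density of a sparse graphon can be estimated when only a small part of the network may be read. Suppose that the average degree satisfies $\log n\le d=n^{o(1)}$, that the motif has girth $g<\infty$, and that $n^\beta$ adjacency lists may be read, with $\beta<1$. Over all bounded graphons and all adaptive algorithms, the minimax error is
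\[
d^{-(g-2)\left(\frac12-\frac1{4\beta}\right)_++o(1)}.
\]
It is attained in sublinear time by an estimator that never looks for the motif, and that works even when the network contains no copy of it. The same rate governs the length of honest confidence intervals. For polynomial degrees and edge density $\rho\to0$, we show that consistent estimation from $m$ entries of the adjacency matrix is possible if and only if $m\gg\rho^{-3/2}$, for every motif with a cycle. The lower bounds use no complexity assumption.
\end{abstract}

\section{Introduction}

Subgraph densities are the moments of a network model. They determine a graphon up to equivalence, and much of network inference is built on them \citep{bcl,zx}. In a massive network, even one pass over the data may be too expensive, and the analyst must decide how much accuracy to give up for speed.

\citet{lls} quantified this trade-off for a randomized count and its multiplier bootstrap. For a motif with $s$ edges in a graph of edge density $\rho$, their confidence intervals shrink once the number of inspected vertex subsets is much larger than $\rho^{-s}$. This describes one algorithm. It leaves open how much of the loss is forced by the budget, and how much by the decision to count. The question is most pressing in very sparse graphs. There, short cycles are extremely rare, and a motif such as the four-clique does not occur at all.

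Our first contribution is the optimal trade-off in this regime, for every motif with a cycle and every polynomial speedup. Let the average degree be $d=n^{o(1)}$, with $d\ge\log n$. If $n^\beta$ adjacency lists may be read, where $1/2<\beta<1$, the best possible error is $d^{-(g-2)(2\beta-1)/(4\beta)+o(1)}$, where $g$ is the length of the shortest cycle of the motif. Three consequences stand out. First, all subgraph densities can be estimated consistently in time $n^{1/2+\delta}$, for any $\delta>0$. Second, the size of the motif does not affect the exponent, so a ten-clique is as easy as a triangle. Third, speedup is never free: the full triangle count has error $O(d^{-3/2})$, whereas any polynomial speedup forces an error of at least $d^{-1/4}$.

The estimator recovers the graphon on a small set of vertices from the long walks that join them to other vertices, and then removes bias by sampling forests. The lower bound rests on a version of the second moment method that remains valid when the data are collected adaptively.

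Our second contribution concerns graphs of polynomial degree. We show that the threshold $\rho^{-s}$ for consistent inference can be replaced by $\rho^{-3/2}$ for every motif, and that this is optimal whenever the motif has a cycle.

The paper is organized as follows. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the model and the budgets. Section~\ref{sec:alg} describes the estimator, and Section~\ref{sec:main} states the results. All proofs are in the Supplementary Material.

\section{Related work}\label{sec:related}

\citet{lls} is the starting point of this paper. \citet{sxz} extend its trade-off to higher-order coverage accuracy, for incomplete U-statistics whose design does not depend on the data. \citet{kw} and \citet{bdm} estimate the motif counts of a fixed graph by vertex sampling. \citet{elrs} and \citet{akk} count motifs adaptively in worst-case graphs, at a cost that is sublinear when copies are abundant. All these methods need to see copies of the motif. The cost of finding a copy in a random graph is studied by \citet{cfgh}; see also \citet{clique}. A triangle costs order $\rho^{-3/2}$ entry queries, and the exponent for cliques grows linearly with their size. We borrow an edge-by-edge counting argument from \citet{cfgh}.

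\citet{kv} estimate graphons in cut distance, and hence their subgraph densities. \citet{als} recover the part of a graphon above the Kesten--Stigum threshold at constant degree. Both read the whole network.

\citet{ckkmp} is the closest work on the technical side. Building on \citet{gr} and \citet{cps}, they test cluster structure using a Gram matrix of random walks from a few seed vertices. They also prove, by Fourier analysis, an $n^{1/2+\Omega(\epsilon)}$ query lower bound for detecting $\epsilon$-noisy parities on the edges of a random graph. \citet{wx} study the effect of noise on the birthday scale in a related labelled model. We take both the Gram matrix and the signed edges from this line of work. The bounds of \citet{ckkmp} agree only up to constants in the exponent, and concern testing. Here we need the exact exponent, for estimation over graphons of unbounded rank and with no spectral gap.

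Our pilot estimator is a matrix pencil method in the sense of \citet{hs}. Its correction follows the idea of higher-order influence functions \citep{rltv}.

\section{Problem setup and notation}\label{sec:setup}

\subsection{The sparse graphon model}
Fix $L>1$. Let $\cW$ be the set of symmetric measurable $w:[0,1]^2\to[0,L]$ with integral one. The latent positions $X_1,\dots,X_n$ are independent and uniform on $[0,1]$. Given these, the adjacency matrix has independent entries
\[
A_{ij}=A_{ji}\sim\mathrm{Bernoulli}\{\rho\,w(X_i,X_j)\},\qquad i<j,
\]
and zero diagonal. The edge density $\rho=\rho_n\to0$ is known, and $d=n\rho$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $O(\cdot)$ refers to the spectral norm. Constants $c,C>0$ may depend on $L$, the motif and fixed exponents. All bounds hold for large $n$, uniformly in $w$. Logarithms are natural.

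\subsection{Count functionals}
Let $R$ be a fixed simple graph on $[r]$, with an edge set $E$ of size $s$ and girth $g<\infty$. The target is
\[
\mu(w)=\int_{[0,1]^r}\prod_{ab\in E}w(x_a,x_b)\,dx .
\]
Up to the factor $r!/|\mathrm{Aut}(R)|$, this is the limiting normalized subgraph density of \citet{lls}. The girth enters through the following elementary bound.

\begin{lemma}\label{lem:count}
For $e\in E$, let $B_e$ be a symmetric $k\times k$ matrix with entries in $[-L,L]$. Suppose that $\|B_e\|\le k\delta$ for every edge of an induced path of $R$ with $j$ edges. Then
\[
\Bigl|k^{-r}\sum_{\phi:[r]\to[k]}\ \prod_{ab\in E}B_{ab}\{\phi(a),\phi(b)\}\Bigr|\le L^s\delta^j .
\]
Every cycle of $R$ contains an induced path of $R$ with $g-2$ edges.
\end{lemma}

\subsection{Computational budgets}
An \emph{entry query} reveals one $A_{ij}$. A \emph{list query} reveals all neighbors of one vertex. An algorithm may be randomized, may choose each query in light of all earlier answers, and may do unlimited computation. Define
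\[
\Rm(m)=\inf_{\hat\mu}\ \sup_{w\in\cW}\ \E_w|\hat\mu-\mu(w)|,
\]
where the infimum is over algorithms making at most $m$ entry queries. Define $\Rl(b)$ in the same way for $b$ list queries. A list can be read with $n$ entry queries, so $\Rm(nb)\le\Rl(b)$.

Our main regime is the following.

\begin{assumption}\label{ass}
$\log n\le d=n^{o(1)}$.
\end{assumption}

For $0<\beta<1$, put
\[
\gamma(\beta)=\max\Bigl\{0,\ \frac12-\frac1{4\beta}\Bigr\}\in[0,1/4).
\]

\section{Proposed algorithms}\label{sec:alg}

Fix $\gamma\in(0,1/4)$ and set
\[
\varepsilon=d^{-\gamma}\log d,\quad
\ell=\Bigl\lceil\frac{\log n}{(1-2\gamma)\log d}\Bigr\rceil,\quad
k=\lceil d^{g+4}\rceil,\quad
\tau=k^2\varepsilon^\ell,\quad
D=\lceil12Ld\rceil .
\]
Split the vertices into fixed sets $V_1$ of size $n_1=\lfloor n/2\rfloor$, $V_2$ of size $k$, and $V_0$ of size $n_0=n-n_1-k$.

\subsection{Recovering the graphon on a few vertices}
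Let $S\subset V_0$ have $k$ elements. From the blocks of $A$, define
\[
M=\frac{A_{V_1V_1}}{n_1\rho},\qquad
Z=\frac{A_{SV_1}}{\rho\sqrt{n_1k}},\qquad
Z'=\frac{A_{V_2V_1}}{\rho\sqrt{n_1k}},\qquad
K_j=ZM^jZ'^\top .
\]
The $k\times k$ matrix $K_j$ counts walks from $S$ to $V_2$. It is computed by searching halfway from each end. Let $K_\ell^\dagger$ be the pseudoinverse of $K_\ell$ after its singular values below $\tau$ are set to zero, and put
\[
\hat Q=K_{\ell+1}K_\ell^\dagger .
\]
One extra step of a walk applies the graphon once more, and $\hat Q$ is designed to isolate that step.

The pilot $B^S$ is a symmetric matrix indexed by $S$, with entries in $[0,L]$, that minimizes $\|B^S/k-\hat Q\|$ up to an additive $1/k$. This is a semidefinite program of size polynomial in $k$, which we solve by a fixed deterministic rule. The pilot uses no edge inside $V_0$. It estimates the matrix $W^S$ with off-diagonal entries $w(X_u,X_v)$, $u,v\in S$, and zero diagonal.

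\subsection{Correcting the bias with forests}
For any numbers $w_e$ and $B_e$,
\begin{equation}\label{eq:expand}
\prod_{e\in E}w_e=\sum_{F\subseteq E}\ \prod_{e\in F}(w_e-B_e)\prod_{e\notin F}B_e .
\end{equation}
The terms in which $F$ is a forest, including $F=\emptyset$, add up to
\begin{equation}\label{eq:forest}
\sum_{J\text{ forest}}c_J\prod_{e\in J}w_e\prod_{e\notin J}B_e,
\qquad c_J=\sum_{F\supseteq J,\ F\text{ forest}}(-1)^{|F\setminus J|}.
\end{equation}
Forests are cheap to sample. One \emph{trial} for a forest $J\subseteq E$ runs as follows.
\begin{enumerate}
\item Root each component of $([r],J)$. Map the roots to independent uniform vertices of $V_0$, and start with weight one.
\item Map each child to a uniform neighbor, in $V_0$, of the image of its parent. Multiply the weight by the number of such neighbors divided by $n_0\rho$. Return zero if there is no such neighbor, or if the final map $\phi$ is not injective.
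\item Extend the image of $\phi$ uniformly at random to a $k$-subset $S\subset V_0$. Return the weight times $\prod_{ab\in E\setminus J}B^S_{\phi(a)\phi(b)}$.
\end{enumerate}
Let $\hat T_J$ be the mean of $k$ trials with independent random choices. The estimator $\hat\mu_\gamma$ is $\sum_Jc_J\hat T_J$, truncated to $[0,L^s]$. If the algorithm meets a vertex of degree above $D$, it stops and returns zero.

\section{Main results}\label{sec:main}

\subsection{The optimal trade-off for sparse, massive graphs}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, that $R$ has girth $g<\infty$, and that $0<\beta<1$. Then
\[
\Rl(n^\beta)=d^{-(g-2)\gamma(\beta)+o(1)}
\qquad\text{and}\qquad
\Rm(n^{1+\beta})=d^{-(g-2)\gamma(\beta)+o(1)} .
\]
With list queries, this rate is attained using at most $n^\beta$ arithmetic operations.
\end{theorem}

The theorem combines the next two results. The first shows that the graphon itself can be recovered on a sample of vertices in sublinear time. It needs no smoothness, rank or eigenvalue gap condition.

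\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and that $0<\gamma<1/4$.
\begin{enumerate}
\item[(a)] For each fixed $S$, with probability at least $1-Cd^{-g}$,
\[
\|B^S-W^S\|/k\le d^{-\gamma+o(1)} .
\]
\item[(b)] The estimator $\hat\mu_\gamma$ uses at most $n^{1/(2-4\gamma)+o(1)}$ list queries and operations, and
\[
\sup_{w\in\cW}\E_w|\hat\mu_\gamma-\mu(w)|\le d^{-(g-2)\gamma+o(1)} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds, that $1/2<\beta<1$, and that $\gamma(\beta)<\gamma<1/4$. There are $w_n\in\cW$ with $|\mu(w_n)-1|\ge cd^{-(g-2)\gamma}$ and the following property. Uniformly over algorithms making at most $n^{1+\beta}$ entry queries, the laws of the queries and answers under $w_n$ and under $w\equiv1$ are at total variation distance $o(1)$.
\end{theorem}

The same rate limits every confidence interval, whether it is built by a bootstrap or otherwise.

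\begin{corollary}\label{cor:ci}
Suppose that Assumption~\ref{ass} holds, and allow $n^\beta$ list queries with $1/2<\beta<1$.
\begin{enumerate}
\item[(a)] If $0<\gamma<\gamma(\beta)$, there is an interval of length $d^{-(g-2)\gamma}$ whose coverage tends to one uniformly over $\cW$.
\item[(b)] If $\gamma>\gamma(\beta)$, any interval with coverage at least $1-\alpha$ over $\cW$ has length at least $d^{-(g-2)\gamma}$ with probability at least $1-2\alpha-o(1)$ under $w\equiv1$.
\end{enumerate}
\end{corollary}

\begin{remark}[Motifs that do not occur]
If $s>r$, the expected number of copies of $R$ is $O(d^sn^{r-s})=o(1)$. The complete count is then zero with probability tending to one. Even so, $n^{2/3}$ list queries estimate the density of any fixed clique with error $d^{-1/8+o(1)}$.
\end{remark}

\begin{remark}[The jump at linear time]
If $R$ is a $g$-cycle, its complete count takes time $n^{1+o(1)}$ and, by the usual variance bound, has error $O(d^{-g/2})$. As $\beta\uparrow1$, the exponent in Theorem~\ref{thm:main} rises only to $(g-2)/4$. Acyclic motifs behave differently. For them, trials with $J=E$ need no pilot, and $n^\beta$ list queries give error $O(n^{-\beta/2})$.
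\end{remark}

\subsection{Results for graphs of polynomial degree}

In denser graphs we identify the budget at which consistent inference begins.

\begin{theorem}\label{thm:poly}
Suppose that $\rho\to0$, that $d\ge n^\delta$ for some $\delta>0$, and that $R$ contains a cycle.
\begin{enumerate}
\item[(a)] $\Rm(m)\to0$ if and only if $m\rho^{3/2}\to\infty$.
\item[(b)] If the $m$ entries are chosen independently of the network and $m\rho^2\to0$, no estimator is consistent over $\cW$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with randomized counting]
With $N$ permutations per vertex, the scheme of \citet{lls} inspects order $Nn^2$ subsets, and its guarantees require $Nn^2\gg\rho^{-s}$. For the five-clique this is $\rho^{-10}$, against $\rho^{-3/2}$ in part (a). Part (b) shows that the optimal budget cannot be reached by any design fixed in advance.
\end{remark}

\section{Conclusion}

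For sparse, massive graphs, the accuracy that a sublinear budget can buy is given by a single exponent, which depends on the motif only through its girth. For polynomial degrees, every subgraph density becomes estimable at essentially the cost of finding one triangle. The results are asymptotic, and we have not tuned the estimator for practical use. The full error curve at polynomial degrees remains open.

\clearpage
\setcounter{section}{0}\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{s:count} proves the counting lemma. Sections~\ref{s:upper} and~\ref{s:lower} prove the upper and lower bounds, and Section~\ref{s:main} combines them. Section~\ref{s:poly} treats polynomial degrees. Besides textbook inequalities, we use three published results.

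\begin{enumerate}
\item[(F1)] \citet[Theorem 2.1, with no reweighting]{llv}. Consider a graph on $n$ vertices with independent edges of probability at most $d_*/n$, and let $d'$ be its maximum degree. With probability at least $1-1/n$, $\|A-\E A\|\le C(\sqrt{d_*}+\sqrt{d'})$.
\item[(F2)] \citet{bonami}. If $Y$ is a uniform sign, $x,y\in\mathbb R$ and $p\ge2$, then $(\E|x+Yy|^p)^{2/p}\le x^2+(p-1)y^2$.
\item[(F3)] \citet[Theorem 1.2]{tropp}. Consider a martingale of symmetric $n\times n$ matrices that starts at zero and has increments of norm at most $a$. The probability that, at some time, its largest eigenvalue is at least $x$ while its predictable quadratic variation has norm at most $v$ is at most $n\exp\{-x^2/(2v+2ax/3)\}$.
\end{enumerate}

We also use a degree bound. If $d\ge\log n$ and edges are independent with probabilities at most $2L\rho$, Chernoff's inequality shows that all degrees are below $D$, except with probability at most $n2^{-D}\le n^{-3}$.

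\section{Proof of Lemma~\ref{lem:count}}\label{s:count}

Let the path have edges $e_1,\dots,e_j$, and fix the images of the vertices outside it. Since the path is induced, each other factor depends on at most one vertex of the path. The average over the images of the path is therefore
\[
k^{-1}\mathbf 1^\top D_0\,(B_{e_1}/k)\,D_1\cdots(B_{e_j}/k)\,D_j\mathbf 1,
\]
where the $D_i$ are diagonal and $\prod_i\|D_i\|\le L^{s-j}$. This gives the bound. A cycle has at least $g$ vertices. Any $g-1$ consecutive ones form an induced path, since a chord would close a cycle shorter than $g$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{s:upper}

\subsection{Proof of part (a)}

Put $Q=W^S/k$, $P=\E(M\mid X)$ and $\bar Z=\E(Z\mid X)$. Each has Frobenius norm at most $L$.

\paragraph{Step 1: the spectrum of $M$.}
By (F1) and the degree bound, with probability $1-O(1/n)$,
\begin{equation}\label{eq:conc}
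\|M-P\|\le Cd^{-1/2},\qquad \|M-P\|_{\infty\to\infty}\le C .
\end{equation}
This event depends only on the latent positions and edges in $V_1$, and we work on it. Write $M=\Phi\Lambda\Phi^\top+M_2$. Here the diagonal matrix $\Lambda$ holds the eigenvalues of modulus at least $\varepsilon$, and the columns of $\Phi$ are corresponding orthonormal eigenvectors.

By Weyl's inequality, the $i$th singular value of $M$ is at most $Li^{-1/2}+Cd^{-1/2}$. Hence $\Phi$ has at most $d$ columns. Since $n\le d^{(1-2\gamma)\ell}$, we also have, for $j\in\{\ell,\ell+1\}$,
\begin{equation}\label{eq:tail}
\|M_2^j\|_F^2\le d\varepsilon^{2\ell}+n(C/d)^\ell\le2d\varepsilon^{2\ell}.
\end{equation}

Riesz--Thorin interpolation in \eqref{eq:conc} gives $\|M-P\|_{4\to4}\le Cd^{-1/4}\le\varepsilon/2$. For a column $\varphi$ of $\Phi$, all coordinates of $P\varphi$ have modulus at most $Ln_1^{-1/2}$. Therefore $\varepsilon\|\varphi\|_4\le\|M\varphi\|_4\le Ln_1^{-1/4}+\varepsilon\|\varphi\|_4/2$, and so
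\begin{equation}\label{eq:deloc}
\|\varphi\|_4^4\le Cd/n .
\end{equation}

\paragraph{Step 2: sampling errors.}
We claim that, outside an event of probability $O(d^{-g})$,
\begin{gather}
\|\bar Z^\top\bar Z-P^2\|,\quad\|\bar Z\bar Z^\top-Q^2\|,\quad\|Q\bar Z-\bar ZP\|\ \le\ d^{-2},\label{eq:a}\\
\|(Z-\bar Z)\Phi\|\le Cd^{-1/2},\label{eq:b}\\
\|ZM_2^jZ'^\top\|\le k\varepsilon^\ell\qquad(j=\ell,\ell+1),\label{eq:c}
\end{gather}
and that \eqref{eq:a} and \eqref{eq:b} also hold with $V_2$ in place of $S$.

Consider any of the six matrix products in \eqref{eq:a}. Multiply its $(u,v)$ entry by the square root of the number of entries. The result is an average of $w(X_u,X_i)w(X_i,X_v)$ over $i\in S$ or $i\in V_1$, with at most two terms omitted. It is within $O(k^{-1/2})$ in $L^2$ of $\int w(X_u,x)w(x,X_v)\,dx$. So each difference in \eqref{eq:a} has expected squared Frobenius norm $O(1/k)$. By Markov's inequality, \eqref{eq:a} fails with probability $O(d^4/k)=O(d^{-g})$.

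For \eqref{eq:b}, condition on $X$ and $M$. The entries of $\sqrt k(Z-\bar Z)$ are independent and centered, with second moments at most $C/d$ and fourth moments at most $Cn/d^3$. Let $y_u$ be the rows of $\sqrt k(Z-\bar Z)\Phi$. They are independent, and $\E y_uy_u^\top\preceq(C/d)I$. By \eqref{eq:deloc}, each coordinate of $y_u$ has fourth moment at most $C/d^2$. The matrix $k^{-1}\sum_uy_uy_u^\top$ thus has at most $d^2$ entries, each of variance at most $C/(kd^2)$. It is within $d^{-2}$ of its mean except with probability $O(d^4/k)$, which gives \eqref{eq:b}.

For \eqref{eq:c}, condition only on the data in $V_1$. The rows of $\sqrt kZ$ and $\sqrt kZ'$ are independent, with a common second moment matrix $\Sigma\preceq(L^2+C/d)I$. By \eqref{eq:tail},
\[
\E\|ZM_2^jZ'^\top\|_F^2=\operatorname{tr}(M_2^j\Sigma M_2^j\Sigma)\le Cd\varepsilon^{2\ell}.
\]
Markov's inequality completes the proof of the claim. The rest of part (a) is deterministic.

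\paragraph{Step 3: an approximate diagonalization of $Q$.}
Let $G=Z\Phi\Lambda^{-1}$ and $G'=Z'\Phi\Lambda^{-1}$. Because $\gamma<1/4$, we have $d^{-1/2}/\varepsilon\le\varepsilon$. So \eqref{eq:conc} and \eqref{eq:b} give
\[
P\Phi\Lambda^{-1}=\Phi+O(\varepsilon),\qquad G=\bar Z\Phi\Lambda^{-1}+O(\varepsilon).
\]
The first bound in \eqref{eq:a} now yields $G^\top G=I+O(\varepsilon)$, and the same holds for $G'$. The third bound yields
\[
QG=\bar ZP\Phi\Lambda^{-1}+O(\varepsilon)=\bar Z\Phi+O(\varepsilon)=G\Lambda+O(\varepsilon).
\]
Let $y$ be a unit vector with $G^\top y=0$. Then $\|\Phi^\top\bar Z^\top y\|\le Cd^{-1/2}$ by \eqref{eq:b}. Also,
\[
\|\bar Z(I-\Phi\Phi^\top)\|^2\le\|P(I-\Phi\Phi^\top)\|^2+d^{-2}\le C\varepsilon^2 .
\]
Hence $\|\bar Z^\top y\|\le C\varepsilon$, and the second bound in \eqref{eq:a} gives $\|Qy\|\le C\varepsilon$. With $G^+=(G^\top G)^{-1}G^\top$ and $Q_0=G\Lambda G^+$, we conclude that
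\begin{equation}\label{eq:Q0}
Q-Q_0=(QG-G\Lambda)G^++Q(I-GG^+)=O(\varepsilon).
\end{equation}

\paragraph{Step 4: the pencil.}
By \eqref{eq:c}, $K_j=G\Lambda^{j+2}G'^\top+O(k\varepsilon^\ell)$ for $j=\ell,\ell+1$. The identity $Q_0G=G\Lambda$ is exact, so $K_{\ell+1}=Q_0K_\ell+O(k\varepsilon^\ell)$. Since $\|K_\ell^\dagger\|\le1/\tau$,
\[
\hat Q=Q_0\Pi+O(1/k),
\]
where $\Pi=K_\ell K_\ell^\dagger$ is an orthogonal projection.

Let $y$ be a unit vector with $\Pi y=0$. Then $\|K_\ell^\top y\|\le\tau$. As $G'^\top G'=I+O(\varepsilon)$, it follows that $\|\Lambda^{\ell+2}G^\top y\|\le4\tau$. By H\"older's inequality,
\[
\|\Lambda G^\top y\|\le\|\Lambda^{\ell+2}G^\top y\|^{1/(\ell+2)}\,\|G^\top y\|^{1-1/(\ell+2)}\le2(4\tau)^{1/(\ell+2)}=d^{-\gamma+o(1)},
\]
where we used $\ell\to\infty$. Since $Q_0=G\Lambda G^\top+O(\varepsilon)$, we obtain $\|Q_0(I-\Pi)\|\le d^{-\gamma+o(1)}$. Together with \eqref{eq:Q0}, this gives $\|\hat Q-Q\|\le d^{-\gamma+o(1)}$. Finally, $W^S$ is feasible in the program that defines $B^S$, so $\|B^S/k-Q\|\le2\|\hat Q-Q\|+1/k$. \qed

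\subsection{Proof of part (b)}

The algorithm computes $O(k)$ pilots. Each needs searches of depth at most $\ell/2+2$ from $2k$ vertices, followed by operations on $k\times k$ matrices. The total cost is $D^{\ell/2}d^{O(1)}=n^{1/(2-4\gamma)+o(1)}$.

The algorithm stops early with probability at most $n^{-3}$, and truncation cannot increase the error. Without early stopping, the mean of a trial given $A$ is
\[
T_J=n_0^{-r}\sum_{\phi:[r]\hookrightarrow V_0}\ \prod_{ab\in J}\frac{A_{\phi(a)\phi(b)}}{\rho}\ \operatorname*{avg}_{S\supseteq\operatorname{im}\phi}\ \prod_{ab\notin J}B^S_{\phi(a)\phi(b)} .
\]
When all degrees are at most $D$, trials are bounded by a constant. The Monte Carlo error is then $O(k^{-1/2})$ in $L^1$.

Now condition on $X$ and on all edges not inside $V_0$. This fixes every pilot. The conditional mean $\bar T_J$ of $T_J$ is obtained by replacing $A_{uv}/\rho$ with $w(X_u,X_v)$. Two terms of $T_J$ are correlated only if their images of $J$ share a forest with $v$ vertices and $e$ edges, where $1\le e\le v-1$. There are $O(n^{2r-v})$ such pairs, each with covariance $O(\rho^{-e})$. Since $n^{-v}\rho^{-e}\le1/n$, we get $\E|T_J-\bar T_J|=O(n^{-1/2})$.

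In $\bar T_J$ we may choose $S$ first, and then average over all maps $\phi:[r]\to S$, at a cost of $O(1/k)$. By \eqref{eq:expand}, \eqref{eq:forest} and Lemma~\ref{lem:count},
\[
\Bigl|\sum_Jc_J\bar T_J-\mu(w)\Bigr|\le\operatorname*{avg}_S\Bigl\{|t(W^S)-\mu(w)|+C\bigl(\|B^S-W^S\|/k\bigr)^{g-2}\Bigr\}+O(1/k),
\]
where $t(B)=k^{-r}\sum_\phi\prod_{ab\in E}B_{\phi(a)\phi(b)}$. Up to $O(1/k)$, $t(W^S)$ is a bounded U-statistic with mean $\mu(w)$, so its error is $O(k^{-1/2})$ in $L^1$. We always have $\|B^S-W^S\|/k\le L$. Part (a) therefore bounds the total risk by
\[
d^{-(g-2)\gamma+o(1)}+O(d^{-g}+k^{-1/2}+n^{-1/2})=d^{-(g-2)\gamma+o(1)} .
\]
This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{s:lower}

\subsection{The alternative}
Let $\lambda=d^{-\gamma}$ and $q=\lfloor\lambda^{-2}\rfloor$. Let $\sigma(x)\in\{\pm1\}^q$ encode the first $q$ binary digits of $x$. For $0\le a\le a_0=\min(1,L-1)$, put
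\[
f(\sigma)=a\sin\Bigl(\lambda\sum_{j=1}^q\sigma_j\Bigr)=\sum_{I\subseteq[q]}f_I\prod_{j\in I}\sigma_j,
\qquad w_n(x,y)=1+f\{\sigma(x)\sigma(y)\},
\]
where sign vectors are multiplied coordinatewise. Expanding $\prod_j(\cos\lambda+\mathrm i\sigma_j\sin\lambda)$ gives
\[
f_I=a\,\mathrm{Im}(\mathrm i^{|I|})(\sin\lambda)^{|I|}(\cos\lambda)^{q-|I|}.
\]
Thus $f_\emptyset=0$ and $|f_I|\le\lambda^{|I|}$. In particular $w_n\in\cW$. Also $\sum_If_I^2\le1$ by Parseval's identity.

Expand $\mu(w_n)-1$ over the nonempty subsets of $E$. This is a polynomial in $a$ of degree at most $s$. A subset with a vertex of degree one contributes zero. A set of $g$ edges with no such vertex is a $g$-cycle, and it contributes
\[
\sum_If_I^g=a^g\bigl\{q(\sin\lambda)^g(\cos\lambda)^{g(q-1)}+O(q^3\lambda^{3g})\bigr\}=a^g\{e^{-g/2}+o(1)\}\lambda^{g-2}.
\]
So the coefficient of $a^g$ is at least $c\lambda^{g-2}$. All norms on polynomials of degree at most $s$ are equivalent. Hence some $a\in[0,a_0]$ gives $|\mu(w_n)-1|\ge c\lambda^{g-2}$, and we fix this $a$.

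\subsection{A signed experiment}\label{s:signed}
We give the algorithm more information. Write $\sigma_u=\sigma(X_u)$. A query of $uv$ returns $Y_{uv}\in\{0,\pm1\}$. Given $X$, the answers are independent, with
\[
\Pr(Y_{uv}=\pm1\mid X)=\rho\{1\pm f(\sigma_u\sigma_v)\}.
\]
Then $A_{uv}=\mathbf 1(Y_{uv}=1)$ is a network generated by $w_n$. The \emph{null} experiment has $f=0$ and generates the network for $w\equiv1$.

By conditioning on its random choices, we may assume that the algorithm is deterministic and queries $m=\lfloor n^{1+\beta}\rfloor$ distinct pairs. Let $\cG_t$ be the graph of nonzero answers after $t$ queries. The likelihood ratio of the transcript is
\[
\cL=\E_\sigma\prod_{uv\in\cG_m}\{1+Y_{uv}f(\sigma_u\sigma_v)\},
\]
where $\E_\sigma$ averages over independent uniform $\sigma_u$. From now on, probabilities refer to the null. The total variation distance is $\E(1-\cL)_+$, so it suffices to show that $\cL\to1$ in probability.

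A vertex is \emph{active} once it lies on an edge of $\cG_t$. An edge is a \emph{collision} if both its ends were active before it was queried. Otherwise it is a \emph{tree edge}. Put $p=8\log n$, and give the edges the weights
\[
\theta_e=3\lambda^2\ \text{ for tree edges},\qquad\theta_e=3p\ \text{ for collisions}.
\]
The weight $\theta(\cdot)$ of a subgraph is the product of its edge weights. Let $\Gamma$ be the total weight of the cycles of $\cG_m$.

\begin{lemma}\label{lem:second}
With probability at least $1-2n^{-4}$, $(\cL-1)^2\le3(e^{q\Gamma}-1)$.
\end{lemma}

\begin{lemma}\label{lem:cycles}
There is $c>0$ such that $\Gamma\le n^{-c}$ with probability $1-o(1)$, uniformly over algorithms.
\end{lemma}

Since $q=n^{o(1)}$, these lemmas prove the theorem. For a fixed graph, the second moment of $\cL$ is controlled by its cycles with weight $\lambda^2$ on every edge. Lemma~\ref{lem:second} says that adaptivity is paid for by a constant factor on tree edges and a larger weight on collisions.

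\subsection{Proof of Lemma~\ref{lem:second}}
For $U\subseteq[n]\times[q]$, let $\sigma_U=\prod_{(v,j)\in U}\sigma_{vj}$. At time $t$, define
\begin{align*}
\zeta(U)&=\E_\sigma\Bigl[\sigma_U\prod_{uv\in\cG_t}\{1+Y_{uv}f(\sigma_u\sigma_v)\}\Bigr],\\
\Theta(U)&=\E_\sigma\Bigl[\sigma_U\prod_{uv\in\cG_t}\prod_{j=1}^q(1+\theta_{uv}\sigma_{uj}\sigma_{vj})\Bigr].
\end{align*}
Add one more index $*$, with $\zeta(*)=\zeta(\emptyset)-1$ and $\Theta(*)=\Theta(\emptyset)-1$. Initially both functions equal one at $\emptyset$ and zero elsewhere.

A zero answer changes nothing. Suppose that an edge $uv$ of weight $\theta$ is added. Given this event and the past, its sign $Y$ is uniform. For $I\subseteq[q]$, let $U_I$ be the symmetric difference of $U$ and $\{u,v\}\times I$. Set $*_\emptyset=*$, and $*_I=\{u,v\}\times I$ for $I\ne\emptyset$. For every index $U$, including $*$, the new values are
\[
\zeta'(U)=\zeta(U)+Y\sum_{I\ne\emptyset}f_I\,\zeta(U_I),\qquad
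\Theta'(U)=\sum_I\theta^{|I|}\Theta(U_I).
\]
By induction, $\Theta\ge0$, and $\zeta$ vanishes wherever $\Theta$ does. We claim that
\begin{equation}\label{eq:step}
\{\E_Y|\zeta'(U)|^p\}^{2/p}\le\sum_I(\theta/3)^{|I|}\zeta(U_I)^2 .
\end{equation}
For a tree edge, one end, say $v$, was inactive. Then $\zeta$ vanishes on all sets that meet $\{v\}\times[q]$. So at most one of the numbers $\zeta(U_I)$, $I\subseteq[q]$, is nonzero, and \eqref{eq:step} follows from $|f_I|\le\lambda^{|I|}$. For a collision, (F2), Cauchy--Schwarz and $\sum_If_I^2\le1$ bound the left side by $\zeta(U)^2+p\sum_{I\ne\emptyset}\zeta(U_I)^2$. This proves the claim.

Let $x(U)=\zeta(U)^2/\Theta(U)$, with $0/0=0$. If $\Theta'(U)>0$, dividing the right side of \eqref{eq:step} by $\Theta'(U)$ gives a convex combination of the numbers $3^{-|I|}x(U_I)$. As $3^{-p/2}\le n^{-4}$,
\[
\E_Y\,x'(U)^{p/2}\le\max_I\{3^{-|I|}x(U_I)\}^{p/2}\le\sum_In^{-4|I|}x(U_I)^{p/2}.
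\]
The outer inequality is trivial if $\Theta'(U)=0$. For $I\ne\emptyset$, the map $U\mapsto U_I$ is at most two-to-one. So the potential $\Psi=\sum_Ux(U)^{p/2}$, summed over all indices, satisfies
\[
\E_Y\Psi'\le\bigl[1+2\{(1+n^{-4})^q-1\}\bigr]\Psi\le(1+n^{-3})\Psi .
\]
It starts at one, and there are fewer than $n^2$ queries. Hence $\E\Psi\le2$ at time $m$. By Markov's inequality, $x(*)\le3$ with probability at least $1-2n^{-4}$.

At time $m$ we have $\zeta(*)=\cL-1$. Moreover, $\Theta(\emptyset)^{1/q}$ is the total weight of the edge sets of $\cG_m$ in which all degrees are even. Each such set is an edge-disjoint union of cycles, so this total is at most $e^\Gamma$. Thus $\Theta(*)\le e^{q\Gamma}-1$. \qed

\subsection{Proof of Lemma~\ref{lem:cycles}}
Let $b=\lceil8dn^\beta\rceil$. Freeze $\cG_t$ as soon as it has at least $b-1$ active vertices or a vertex of degree $D$. The number of nonzero answers is binomial with mean at most $2dn^\beta$. By this and the degree bound, freezing has probability $o(1)$. We work with the frozen process, which always has at most $b$ active vertices and degrees at most $D$. Each query adds an edge with conditional probability at most $2\rho$.

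Fix $\gamma_1\in(\gamma(\beta),\gamma)$ and put $\kappa=D^{-2\gamma_1}/2$.

\paragraph{Step 1: collisions are sparse along paths.}
Let $\nu=2\rho b=n^{\beta-1+o(1)}$ and $j_0=\lceil2/(1-\beta)\rceil$. A \emph{pattern} is a path with $l$ edges, together with an ordering of its edges and a type, tree edge or collision, for each. We count the embeddings of a fixed pattern in $\cG_m$ that respect the types and the order of discovery.

Add the edges of the pattern in order. Suppose that the next edge has $i\in\{0,1,2\}$ ends not covered by earlier edges.
\begin{itemize}
\item If it is a collision, each partial embedding has at most $b^i$ later queries, counted with orientation, that could extend it. Whether a query is one of these is known before its answer. So the expected count is multiplied by at most $2\rho b^i=\nu b^{i-1}$.
\item If it is a tree edge, each partial embedding has at most $0$, $D$ or $2b$ extensions for $i=0,1,2$. The count is multiplied by at most $2Db^{i-1}$.
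\end{itemize}
The numbers $i-1$ add up to one along a path. A pattern with at least $j_0$ collisions therefore has expected count at most $b(2D)^l\nu^{j_0}=o(1)$.

Fix an integer $l_0\ge2j_0$ with $8j_0/l_0<2(\gamma-\gamma_1)$. There are finitely many patterns with at most $l_0$ edges. So, with probability $1-o(1)$, each path with at most $l_0$ edges has fewer than $j_0$ collisions. On this event, any path $\pi$ with $i$ tree edges and $j$ collisions satisfies $j\le j_0\{1+(i+j)/l_0\}$, and hence $j\le2j_0+2j_0i/l_0$. Since $3p\le d^2$,
\begin{equation}\label{eq:absorb}
\theta(\pi)\le(3\lambda^2)^i\,d^{4j}\,d^{-2j}\le d^{8j_0}\kappa^id^{-2j}.
\end{equation}

\paragraph{Step 2: the ancestor matrix.}
For each tree edge, call its newly active end the child. If both ends are new, choose one as the child and make the other a root. This defines a rooted forest.

For an active vertex $u$, let $H_u\in\mathbb R^n$ equal $\kappa^j$ at the $j$th ancestor of $u$, for $j\ge0$, and zero elsewhere. This vector is determined when $u$ becomes active, and $\|H_u\|\le2$. Let $H$ have rows $H_u^\top$, with zero rows for vertices that never become active.

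Write $H=\sum_j\kappa^jH^{(j)}$, where $H^{(j)}$ indicates $j$th ancestors. Then $H^{(j)\top}H^{(j)}$ is diagonal, and its entries count $j$th descendants. These counts are at most $\min(D^j,b)\le D^{4\gamma_1j}b^{1-4\gamma_1}$. Summing over $j$ gives $\|H\|^2\le4b^{1-4\gamma_1}$. The inequality $\gamma_1>\gamma(\beta)$ means that $\beta(2-4\gamma_1)<1$. So, for some $\delta>0$,
\begin{equation}\label{eq:small}
\rho\|H^\top\mathbf 1\|^2\le\rho b\|H\|^2\le4\rho b^{2-4\gamma_1}\le n^{-\delta}.
\end{equation}

\paragraph{Step 3: the collision matrix.}
Let $\Omega$ be the adjacency matrix of the collisions. Then
\[
H^\top\Omega H=\sum_{\text{collisions }uv}(H_uH_v^\top+H_vH_u^\top)
\]
is a sum of adapted terms of norm at most $8$. Each pair is queried once. So the sum of the conditional means lies entrywise between $0$ and $2\rho(H^\top\mathbf 1)(H^\top\mathbf 1)^\top$. Also,
\[
(H_uH_v^\top+H_vH_u^\top)^2\preceq8(H_uH_u^\top+H_vH_v^\top),
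\]
so the predictable quadratic variation of the centered sum is at most $16\rho bH^\top H$ in the semidefinite order. By \eqref{eq:small}, both bounds have norm at most one. The norm of a symmetric matrix with nonnegative entries is its largest eigenvalue. Thus (F3) gives, with probability $1-o(1)$,
\begin{equation}\label{eq:link}
\|H^\top\Omega H\|\le C\log n\le d^2/2 .
\end{equation}

\paragraph{Step 4: paths and cycles.}
If active vertices $u$ and $v$ are joined by a path of $i\ge0$ tree edges, their lowest common ancestor shows that $\kappa^i\le(HH^\top)_{uv}$. Cut each path of $\cG_m$ at its collisions. By \eqref{eq:absorb}, \eqref{eq:small} and \eqref{eq:link}, with probability $1-o(1)$,
\[
\rho\sum_\pi\theta(\pi)\le\rho\,d^{8j_0}\sum_{j\ge0}\mathbf 1^\top H\,(d^{-2}H^\top\Omega H)^j\,H^\top\mathbf 1\le2d^{8j_0}n^{-\delta}.
\]

The last edge of a cycle to be discovered is a collision. A query of $uv$ therefore raises the total cycle weight, in conditional mean, by at most $6p\rho$ times the current weight of the paths from $u$ to $v$. These conditional means add up to at most $6p\rho\sum_\pi\theta(\pi)$, which is below $n^{-\delta/2}$ with probability $1-o(1)$.

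Stop the process just before the sum of the conditional means would exceed $n^{-\delta/2}$. The stopped cycle weight has expectation at most $n^{-\delta/2}$, and it equals $\Gamma$ with probability $1-o(1)$. Markov's inequality gives the lemma with $c=\delta/4$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ci}}\label{s:main}

Let $\beta>1/2$. If $0<\gamma<\gamma(\beta)$, then $1/(2-4\gamma)<\beta$, so Theorem~\ref{thm:upper} gives
\[
\Rm(n^{1+\beta})\le\Rl(n^\beta)\le d^{-(g-2)\gamma+o(1)}
\]
within the stated running time. If $\gamma(\beta)<\gamma<1/4$, Theorem~\ref{thm:lower} and Le Cam's two-point bound give $\Rm(n^{1+\beta})\ge cd^{-(g-2)\gamma}$. Let $\gamma$ tend to $\gamma(\beta)$ sufficiently slowly from each side. For $\beta\le1/2$, the upper bound is trivial. The lower bound follows from monotonicity in the budget, since $\gamma(\beta')\to0$ as $\beta'\downarrow1/2$.

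For part (a) of the corollary, center the interval at $\hat\mu_{\gamma'}$ with $\gamma<\gamma'<\gamma(\beta)$, and apply Markov's inequality. For part (b), take $w_n$ from Theorem~\ref{thm:lower} with an exponent $\gamma'\in(\gamma(\beta),\min\{\gamma,1/4\})$. Under $w\equiv1$, the interval contains both $1$ and $\mu(w_n)$ with probability at least $1-2\alpha-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{s:poly}

\subsection{Lower bounds}
Use the signed experiment of Section~\ref{s:signed} with $q=1$ and $f(\sigma)=a_0\sigma$. All terms in the expansion of $\mu$ are nonnegative, so the alternative has $\mu\ge1+a_0^g$. If $\cG_m$ is a forest, then $\cL=1$, because every nonempty subforest has a leaf. It suffices to show that this has null probability bounded away from zero.

Suppose that $m\le C\rho^{-3/2}$ along a subsequence, and let $b=8C\rho^{-1/2}$. With probability $1-o(1)$, there are at most $b$ active vertices, and hence at most $b^2/2$ queries between two active vertices. The first $\lfloor b^2/2\rfloor$ such queries all return zero with probability at least $(1-2\rho)^{b^2/2}\ge c$. So $\cG_m$ is a forest with probability at least $c-o(1)$. This proves necessity in part (a).

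For part (b), condition on the queried pairs. They form a graph with at most $(2m)^{l/2}$ cycles of length $l$, as the squares of its adjacency eigenvalues add up to $2m$. The expected number of cycles in $\cG_m$ is therefore at most $\sum_{l\ge3}(2\rho\sqrt{2m})^l=o(1)$.

\subsection{Upper bound}
Suppose that $m\rho^{3/2}\to\infty$. Fix an integer $h\ge2/\delta$, and set
\[
\omega=\min\{\rho^{-1/2},(m\rho^{3/2})^{1/2}\},\qquad z=(\omega\rho^{-1/2})^{1/h},\qquad N=\lceil z/\rho\rceil .
\]
Then $\omega\to\infty$ and $z\to\infty$. Also $z\le n^{1/h}\le\sqrt d$, so $N=o(n)$. Let $k$ now be a fixed integer. Choose a set $S$ of $k$ vertices and $2h$ disjoint layers of $N$ other vertices each.

For distinct $u,v\in S$, count the paths from $u$ to $v$ that visit the layers in order, with one vertex in each. To do so, search through the first $h$ layers from $u$ and the last $h$ layers from $v$, and query all pairs between the two frontiers. The expected size of the $j$th frontier is at most $(2Lz)^j$. The number of queries is thus
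\[
O_P(Nz^{h-1}+z^{2h})=O_P(\omega\rho^{-3/2})=o_P(m).
\]
If the budget runs out, return zero.

For $u<v$, let $\hat K_{uv}=\hat K_{vu}$ be the path count divided by $N^{2h}\rho^{2h+1}$, and put $\hat K_{uu}=0$. Given $X_u$ and $X_v$, the mean of $\hat K_{uv}$ is $w^{(2h+1)}(X_u,X_v)$, where $w^{(j)}$ is the kernel of the $j$th power of the integral operator $w$. Paths with no common inner vertex are conditionally independent. Pairs with $i\ge1$ common inner vertices and $e$ common edges contribute $O(N^{-i}\rho^{-e})$ to the variance. Here $e\le i$, unless the two paths coincide. The variance is therefore $O(z^{-1}+z^{-2h}\rho^{-1})=O(z^{-1}+\omega^{-2})=o(1)$.

Let $Q=W^S/k$. Up to $O(1/k)$, each off-diagonal entry of $kQ^{2h+1}$ is a bounded U-statistic with conditional mean $w^{(2h+1)}(X_u,X_v)$. The diagonal entries are bounded. Hence
\[
\E\|\hat K/k-Q^{2h+1}\|_F^2\le C/k+o(1).
\]
The real odd root $x\mapsto x^{1/(2h+1)}$ is a uniform limit of polynomials on bounded intervals. It is therefore uniformly continuous in the spectral norm on bounded sets of symmetric matrices, with a modulus that does not depend on the dimension.

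Let $B$ be a symmetric matrix with entries in $[0,L]$ that minimizes $\|B/k-(\hat K/k)^{1/(2h+1)}\|$. Since $W^S$ is feasible and $\|B/k-Q\|\le L$,
\[
\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \sup_{w\in\cW}\E\|B/k-Q\|=0 .
\]
Replace $W^S$ by $B$ one edge at a time, and use Lemma~\ref{lem:count} with $j=1$. This gives $|t(B)-t(W^S)|\le sL^s\|B/k-Q\|$. Moreover, $\E|t(W^S)-\mu(w)|=O(k^{-1/2})$. So the limiting risk of the estimator $t(B)$ is arbitrarily small for large $k$, and $\Rm(m)\to0$. \qed

\end{document}
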